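\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}

\title{Actuator--sensor reciprocity for the worst-case control energy of dissipative and accretive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design of $m$ actuators, of unit total norm, that minimize the energy needed to bring the worst initial state of a linear system to the origin. Its companion is the design of $m$ sensors that best recover the final state. We prove that the two problems, posed for the \emph{same} dynamics, have the same optimal value for every contraction semigroup on a real Hilbert space, every $m$, and every finite horizon. In particular, such a system is null controllable with $m$ bounded actuators if and only if it is final-state observable with $m$ bounded sensors. More holds for $n\times n$ matrices whose symmetric part is positive definite (any horizon) or negative definite (finite horizon). If $m\le n$ actuators suffice for controllability, then the worst-case initial states of an optimal actuator span a subspace of dimension $m$, and a suitable basis of it is an optimal sensor. For these matrices and one input, we prove a coordinate-free form of the sign pattern observed by Chen and Belabbas when the eigenvalues are real and distinct, and we find all optimal actuators when the matrix is normal with distinct eigenvalues. Neither the reciprocity nor the sign pattern extends to all completely unstable matrices.
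\end{abstract}

\section{Introduction}

The subject of this paper is the linear control system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\HH,\quad u(t)\in\R^m,
\end{equation}
with the cost $\eta:=\int_0^T\|u(t)\|^2dt$. Here $\HH$ is $\R^n$ or a real Hilbert space, $A$ generates a strongly continuous semigroup $e^{At}$, and the $m$ columns of $B$ are vectors of $\HH$. We write $^\top$ for the adjoint. Maps from or into $\R^m$ carry the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ is the operator norm.

Let $\eta_{\min}(x_0,B)\in[0,\infty]$ be the least cost of steering $x_0$ to the origin at time $T$. If $\HH=\R^n$ and $(A,B)$ is controllable, then $\eta_{\min}(x_0,B)=x_0^\top W_A(B)^{-1}x_0$, where
\[
W_A(B):=\int_0^T e^{-At}BB^\top e^{-A^\top t}\,dt .
\]
We allow $T=\infty$ when the matrix $A$ is \emph{completely unstable}, that is, when all its eigenvalues have positive real parts.

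\medskip\noindent{\bf Problem formulation.}
The actuator design problem is the minimax problem
\begin{equation}\label{eq:phi}
\phi_m(A,T):=\inf_{\|B\|=1}\ \sup_{\|x_0\|=1}\eta_{\min}(x_0,B).
\end{equation}
For matrices, $1/\phi_m(A,T)$ is the maximum over $\|B\|=1$ of
\[
\xi_A(B):=\lambda_{\min}W_A(B).
\]
A maximizer is an \emph{optimal actuator}. The \emph{worst-case states} of $B$ are the unit eigenvectors of $W_A(B)$ for the eigenvalue $\xi_A(B)$.

The same plant has a sensor design problem. One measures $y=C^\top x\in\R^m$ along the solutions of $\dot x=Ax$, and chooses $C$, with $\|C\|=1$, to minimize the best constant $\kappa$ in
\begin{equation}\label{eq:obs}
\|x(T)\|^2\le\kappa\int_0^T\|y(t)\|^2dt .
\end{equation}
By the classical duality between control and observation, the optimal value is $\phi_m(A^\top,T)$. Accordingly, an \emph{optimal sensor} for $A$ means an optimal actuator for $A^\top$, also when $T=\infty$.

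Classical duality does not compare $\phi_m(A,T)$ with $\phi_m(A^\top,T)$. A matrix is similar to its transpose, but in general not orthogonally, and we will see that the ratio of the two values is unbounded already for $n=3$. An operator need not be similar to its adjoint at all. Our objective is to relate the two problems and, through this relation, to describe their solutions.

Problem~\eqref{eq:phi} was solved by \citet{CB} for $m=1$, $T=\infty$, and $A$ symmetric with distinct positive eigenvalues. They found that, in an eigenbasis, the worst-case state is the optimal actuator with every other sign reversed. Their proof rests on the inverse of a Cauchy matrix and the Perron--Frobenius theorem. They reported the same sign pattern in simulations with non-symmetric $A$, and left the non-symmetric and multi-input cases open. For general $A$, \citet{GZ} optimize an upper bound on the single-input cost, and \citet{BZS} study the convex problem obtained by dropping the constraint on $m$.

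The closest recent work is \citet{TZ}. It gives the small-time order of $\phi_m$ for matrices, and shows that $\phi_n<\phi_m$ for $m<n$ if $T$ is small or $A$ is symmetric. For normal $A$ with distinct eigenvalues and small $T$, it proves that the optimal single actuator is unique up to symmetry, and expands it to first order in $T$. Its Lemma~2.1 gives a certificate for the convex case $m=n$ that is symmetric in $A$ and $A^\top$. Outside control theory, \citet{FLT}, extending work of Zavorin, showed that worst-case GMRES has the same value for $A$ and $A^\top$, and that its extremal vectors satisfy a ``cross equality''. This is the nearest analogue of our result that we know. It concerns a polynomial approximation problem for one vector and, unlike ours, holds for all nonsingular matrices.

\medskip\noindent{\bf Outline of contribution.}
We show that the relation found by Chen and Belabbas is a special case of a reciprocity law: \emph{the worst-case states of an optimal actuator form an optimal sensor}, and
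\begin{equation}\label{eq:recip}
\phi_m(A,T)=\phi_m(A^\top,T).
\end{equation}
Theorem~\ref{thm:main} proves this for any number of inputs when $A+A^\top\succ0$, or when $A+A^\top\prec0$ and $T<\infty$. Under the same assumption it proves the sign pattern for distinct real eigenvalues, and Theorem~\ref{thm:normal} solves the single-input problem for normal $A$ with distinct eigenvalues. Theorem~\ref{thm:semi} proves~\eqref{eq:recip} for every contraction semigroup and every finite $T$, with no assumption on the spectrum and no compactness.

Section~2 treats matrices and ends with two counterexamples. Section~3 treats semigroups, and Section~4 is a summary. The appendix contains the proof of a multiplier rule.

\section{Reciprocity of the minimax problem for definite systems}

In this section $\HH=\R^n$. Except in Subsection~\ref{ssec:examples}, the pair $(A,T)$ is assumed to be definite in the following sense.

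\begin{Definition}[Definite system]
The pair $(A,T)$ is {\bf definite} with sign $\epsilon=1$ if $A+A^\top\succ0$ and $0<T\le\infty$. It is definite with sign $\epsilon=-1$ if $A+A^\top\prec0$ and $0<T<\infty$.
\end{Definition}

Put $E:=I$ if $\epsilon=1$, and $E:=e^{-AT}$ if $\epsilon=-1$. For $B,C\in\R^{n\times r}$, define the polynomial
\begin{equation}\label{eq:p}
p_{B,C}(z):=\det(zI-\epsilon A)\,\det\!\big(C^\top E\,(zI-\epsilon A)^{-1}B\big).
\end{equation}
When $\epsilon=1$, its roots are the zeros of system~\eqref{eq:sys} with output $C^\top x$. A nonzero polynomial is \emph{Hurwitz} if it has no root in the closed right half plane. The main result for matrices is the following.

\begin{Theorem}\label{thm:main}
Let $(A,T)$ be definite. Then $\phi_m(A,T)=\phi_m(A^\top,T)$ for every $m$. Suppose further that $m\le n$, that the common value $\phi$ is finite, and that $B$ is an optimal actuator. Then:
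\begin{enumerate}
\item The rank of $B$ is $m$, and its worst-case states span a subspace of dimension $m$.
\item There is a matrix $C\in\R^{n\times m}$, unique up to an orthogonal factor on the right, such that
\begin{equation}\label{eq:pair}
W_A(B)\,C=\phi^{-1}C,\qquad W_{A^\top}(C)\,B=\phi^{-1}B .
\end{equation}
It has norm one and is an optimal sensor. Modulo orthogonal factors on the right, $B\mapsto C$ is a bijection from the optimal actuators onto the optimal sensors.
\item The polynomial $p_{B,C}$ has degree $n-m$ and is Hurwitz.
\item Let $m=1$, and let $A$ have real eigenvalues $\lambda_1<\dots<\lambda_n$ with spectral projections $\Pi_1,\dots,\Pi_n$. If $x$ is a worst-case state of $B=b$, then the numbers $x^\top\Pi_ib$ are nonzero and alternate in sign.
\end{enumerate}
\end{Theorem}

For diagonal $A$ one has $x^\top\Pi_ib=x_ib_i$. Item~4 is thus the coordinate-free form of the pattern of \citet{CB}. Item~1 implies that every added actuator strictly helps: $\phi_m<\phi_{m-1}$ whenever $2\le m\le n$ and $\phi_m$ is finite.

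For normal matrices and one input, equations~\eqref{eq:pair} can be solved. Write $A=\Theta\diag(\lambda_1,\dots,\lambda_n)\Theta^*$ with $\Theta$ unitary, and let $b_i$ denote the $i$-th entry of $\Theta^*b$. If the $\lambda_i$ are distinct, then the Gram matrix
\[
\Psi:=\Big[\int_0^Te^{-(\lambda_i+\bar\lambda_j)t}dt\Big]_{ij}
\]
is positive definite.

\begin{Theorem}\label{thm:normal}
Let $(A,T)$ be definite, with $A$ normal and its eigenvalues distinct. Put $\phi:=\phi_1(A,T)$. Then:
\begin{enumerate}
\item The optimal energy is
\[
\phi=\max_{s\in\mathbb C^n,\ |s_i|=1}s^*\Psi^{-1}s=\min\{\tr D\mid D\text{ diagonal},\ D\succeq\Psi^{-1}\}.
\]
\item The maximizer $s$ is unique up to a scalar factor, which can be chosen so that $\sigma_*:=\Theta\diag(s)\Theta^*$ is a real orthogonal matrix.
\item A vector $b\in\R^n$ is an optimal actuator if and only if $|b_i|^2=|(\Psi^{-1}s)_i|/\phi$ for all $i$. Its worst-case states are then $\pm\sigma_*b$.
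\item Every critical point $b$ of $\xi_A$ on the unit sphere, with $(A,b)$ controllable, is a global maximum.
\end{enumerate}
\end{Theorem}

If $A$ is symmetric, item~4 of Theorem~\ref{thm:main} shows that one can take $s_i=(-1)^i$. For $T=\infty$ this recovers the theorem of \citet{CB}.

The proofs take three steps. Subsection~\ref{ssec:zeros} characterizes worst-case states by the roots of~\eqref{eq:p}. Subsection~\ref{ssec:weighted} combines this with first-order optimality conditions. Subsection~\ref{ssec:proofs} derives the two theorems.

\subsection{Zeros and sign patterns of worst-case states}\label{ssec:zeros}

Call $P\succ0$ a \emph{weight} for $A$ if $\epsilon(AP+PA^\top)\succ0$. Positive multiples of $I$ are weights for both $A$ and $A^\top$. Other weights will be needed in Section~3.

The Perron--Frobenius theorem recognizes an extreme eigenvector by its signs. The next result recognizes it by the location of zeros.

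\begin{pro}\label{pro:zeros}
Let $P$ be a weight for $A$, and let $B\in\R^{n\times r}$.
\begin{enumerate}
\item One has $\dim\ker(W_A(B)-P)\le\rank B$.
\item Let $C\in\R^{n\times r}$ have rank $r$ and satisfy $W_A(B)C=PC$. Then $p_{B,C}$ has degree $n-r$. Moreover, $W_A(B)\succeq P$ if and only if $p_{B,C}$ is Hurwitz.
\end{enumerate}
\end{pro}

The proof compresses a Lyapunov equation to the zero dynamics. Compressions of this kind are familiar from Hankel-norm approximation \citep{Glover} and from the minimum-phase property of passive systems \citep{BIW}. The equation is the following.

\begin{lem}\label{lem:lyap}
Let $Y:=W_A(B)-P$ and $\tilde B:=EB$. There is a matrix $N\succ0$ such that
\begin{equation}\label{eq:lyap}
\epsilon(AY+YA^\top)=\tilde B\tilde B^\top-N .
\end{equation}
\end{lem}

\begin{proof}
Integrating the derivative of $e^{-At}BB^\top e^{-A^\top t}$ gives
\[
AW_A(B)+W_A(B)A^\top=BB^\top-e^{-AT}BB^\top e^{-A^\top T},
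\]
where the last term is zero if $T=\infty$. For either sign, $\epsilon$ times the right side equals $\tilde B\tilde B^\top-N_0$ with $N_0\succeq0$. Take $N:=N_0+\epsilon(AP+PA^\top)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:zeros}]
For a nonzero $x\in\ker Y$, equation~\eqref{eq:lyap} gives $\|\tilde B^\top x\|^2=x^\top Nx>0$. So $\tilde B^\top$ is injective on $\ker Y$, which proves item~1.

In the setting of item~2, it follows that $\ker Y=\ran C$ and that $C^\top\tilde B$ is invertible. If $r=n$, then $Y=0$ and $p_{B,C}$ is a nonzero constant, and we are done. Let $r<n$, and let the columns of $Z$ be a basis of $\ker C^\top=\ran Y$. The matrix $[\tilde B,Z]$ is invertible, with
\[
[\tilde B,Z]^{-1}=\begin{bmatrix}(C^\top\tilde B)^{-1}C^\top\\ U^\top\end{bmatrix},\qquad U^\top\tilde B=0,\quad U^\top Z=I .
\]
Write $Y=ZY_0Z^\top$, where $Y_0$ is symmetric and nonsingular, and put $A_0:=\epsilon\,U^\top AZ$. Multiplying~\eqref{eq:lyap} by $U^\top$ and $U$ gives
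\[
A_0Y_0+Y_0A_0^\top=-U^\top NU\prec0 .
\]
By Lyapunov's theorem, $Y_0\succ0$ if and only if $\det(zI-A_0)$ is Hurwitz. Also, $Y_0\succ0$ if and only if $Y\succeq0$.

It remains to identify $p_{B,C}$. Let $M:=[\tilde B,Z]^{-1}(zI-\epsilon A)[\tilde B,Z]$. The lower right block of $M$ is $zI-A_0$, and the upper left block of $M^{-1}$ is $(C^\top\tilde B)^{-1}C^\top(zI-\epsilon A)^{-1}\tilde B$. Jacobi's identity $\det M\cdot\det(M^{-1})_{11}=\det M_{22}$ therefore reads
\[
p_{B,C}(z)=\det(C^\top\tilde B)\det(zI-A_0).\qedhere
\]
\end{proof}

The sign pattern follows, and it does not require the actuator to be optimal.

\begin{corollary}\label{cor:sign}
Let $b\in\R^n$, with $(A,b)$ controllable. Then all eigenvalues of $W_A(b)$ are simple. If $A$ has real eigenvalues $\lambda_1<\dots<\lambda_n$ and $x$ is a worst-case state of $b$, then the numbers $x^\top\Pi_ib$ are nonzero and alternate in sign.
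\end{corollary}

\begin{proof}
Simplicity is item~1 of Proposition~\ref{pro:zeros}, with $P$ a positive multiple of $I$. By item~2 with $P=\xi_A(b)I$, the real polynomial $p_{b,x}$ is Hurwitz. Hence it has a constant nonzero sign on $[0,\infty)$. The residue of $x^\top E(zI-\epsilon A)^{-1}b$ at the point $\epsilon\lambda_i>0$ is
\[
x^\top E\,\Pi_ib=\frac{p_{b,x}(\epsilon\lambda_i)}{\epsilon^{n-1}\prod_{j\ne i}(\lambda_i-\lambda_j)} .
\]
The right side alternates in sign, and $E\,\Pi_i$ is a positive multiple of $\Pi_i$.
\end{proof}

\subsection{A weighted problem and its minimizers}\label{ssec:weighted}

Let $P$ be a weight for $A$ and $Q$ a weight for $A^\top$. Define
\begin{align*}
\alpha&:=\inf\{\tr B^\top QB\mid B\in\R^{n\times m},\ W_A(B)\succeq P\},\\
\alpha'&:=\inf\{\tr C^\top PC\mid C\in\R^{n\times m},\ W_{A^\top}(C)\succeq Q\}.
\end{align*}
The feasible sets are closed and the costs are coercive, so each infimum is attained when it is finite. Both problems are minimizations, and in general neither is convex.

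\begin{pro}\label{pro:weighted}
One has $\alpha=\alpha'$ for every $m$. If $m\le n$ and $B$ is a minimizer for $\alpha$, then $\rank B=m$, and there is a matrix $C\in\R^{n\times m}$ with
\begin{equation}\label{eq:coupled}
W_A(B)\,C=PC,\qquad W_{A^\top}(C)\,B=QB .
\end{equation}
These equations determine $CC^\top$, and $C$ is a minimizer for $\alpha'$.
\end{pro}

We need two lemmas. The first shows that, under~\eqref{eq:coupled}, feasibility passes from one problem to the other. It uses the identity
\begin{equation}\label{eq:trace}
\tr C^\top W_A(B)C=\int_0^T\|C^\top e^{-At}B\|^2dt=\tr B^\top W_{A^\top}(C)B .
\end{equation}

\begin{lem}\label{lem:transfer}
Let $B$ and $C$, with any numbers of columns, satisfy~\eqref{eq:coupled} and $W_A(B)\succeq P$. Then $\rank B=\rank C$, and
\begin{gather*}
\ker(W_A(B)-P)=\ran C,\qquad \ker(W_{A^\top}(C)-Q)=\ran B,\\
W_{A^\top}(C)\succeq Q,\qquad \tr C^\top PC=\tr B^\top QB .
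\end{gather*}
\end{lem}

\begin{proof}
Item~1 of Proposition~\ref{pro:zeros}, applied to $A$ and to $A^\top$, gives
\begin{align*}
\rank C&\le\dim\ker(W_A(B)-P)\le\rank B\\
&\le\dim\ker(W_{A^\top}(C)-Q)\le\rank C .
\end{align*}
So these numbers share one value $r$, which identifies the two kernels. Also $r\ge1$, because $B\ne0$.

The hypotheses and conclusions depend only on $BB^\top$ and $CC^\top$. We may therefore assume that $B$ and $C$ both have $r$ columns. By item~2 of Proposition~\ref{pro:zeros}, $p_{B,C}$ is Hurwitz. Since $E$ commutes with $A$, transposition shows that~\eqref{eq:p} is unchanged when $(A,B,C)$ is replaced by $(A^\top,C,B)$. Item~2, applied now to $A^\top$ and in the opposite direction, yields $W_{A^\top}(C)\succeq Q$. The equality of the traces follows from~\eqref{eq:coupled} and~\eqref{eq:trace}.
\end{proof}

The second lemma is a multiplier rule. It extends the critical point equations of \citet{CB} to multiple eigenvalues, and is proved in the appendix.

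\begin{lem}\label{lem:mult}
Let $B$ be a minimizer for $\alpha$. Let $v\in\R^n$ be arbitrary if $\rank B<m$, and let $v=0$ otherwise. Then there is a matrix $C$, with some number of columns, that satisfies~\eqref{eq:coupled} and $v^\top(W_{A^\top}(C)-Q)v\le0$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{pro:weighted}]
The two problems involve only $BB^\top$ and $CC^\top$, so the case $m>n$ reduces to $m=n$. Let $m\le n$, and let $B$ be a minimizer for $\alpha$.

Suppose that $\rank B<m$, and apply Lemma~\ref{lem:mult} with $v\notin\ran B$. By Lemma~\ref{lem:transfer}, $W_{A^\top}(C)-Q$ is positive semi-definite with kernel $\ran B$. Hence $v^\top(W_{A^\top}(C)-Q)v>0$, a contradiction. So $\rank B=m$.

Now take $C$ from Lemma~\ref{lem:mult}. By Lemma~\ref{lem:transfer} it has rank $m$, so it can be given $m$ columns without changing $CC^\top$. By the same lemma, it is feasible for the second problem and has cost $\alpha$. Thus $\alpha'\le\alpha$, which is also trivially true if $\alpha=\infty$. Exchanging $(A,P)$ and $(A^\top,Q)$ gives $\alpha\le\alpha'$. In particular, $C$ is a minimizer.

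For uniqueness, let the $m$ columns of $K$ be a basis of $\ker(W_A(B)-P)$. The first equation of~\eqref{eq:coupled} says that $CC^\top=KMK^\top$ for some $M\succeq0$. The second is an affine equation in $M$. By Lemma~\ref{lem:transfer}, all its positive semi-definite solutions are nonsingular. If there were two, the line through them would meet the boundary of the positive semi-definite cone, because this cone contains no line. That would give a singular solution.
\end{proof}

\subsection{Analysis and proofs of Theorems~\ref{thm:main} and~\ref{thm:normal}}\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $P=Q=I$. Since $W_A(B)$ is quadratic in $B$, we have $\alpha=\phi_m(A,T)$ and $\alpha'=\phi_m(A^\top,T)$. These are equal by Proposition~\ref{pro:weighted}. When they are finite, the minimizers are $\sqrt\phi$ times the optimal actuators and sensors, and this scaling turns~\eqref{eq:coupled} into~\eqref{eq:pair}.

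Items~1 and~2 now follow from Proposition~\ref{pro:weighted} and Lemma~\ref{lem:transfer}. Equations~\eqref{eq:pair} are symmetric under $(A,B,C)\mapsto(A^\top,C,B)$, so the same construction for $A^\top$ inverts the map $B\mapsto C$. Item~3 is Proposition~\ref{pro:zeros} with $P=\phi^{-1}I$, and item~4 is Corollary~\ref{cor:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
In the coordinates given by $\Theta$,
\[
W_A(b)=\diag(b_i)\,\Psi\,\diag(\bar b_i),\qquad W_{A^\top}(x)=\diag(x_i)\,\overline\Psi\,\diag(\bar x_i).
\]
Controllability means that all $b_i$ are nonzero. For such a unit vector $b$, put $D_b:=\diag(|b_i|^2)/\xi_A(b)$. The inequality $W_A(b)\succeq\xi_A(b)I$ is equivalent to $\Psi\succeq D_b^{-1}$, and hence to $D_b\succeq\Psi^{-1}$. Moreover, $w\in\ker(D_b-\Psi^{-1})$ if and only if $\diag(b_i)w$ lies in the lowest eigenspace of $W_A(b)$. By Corollary~\ref{cor:sign}, this kernel has dimension one. Note that $\tr D_b=1/\xi_A(b)$, and that
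\begin{equation}\label{eq:weak}
s^*\Psi^{-1}s\le\tr D\qquad\text{if all } |s_i|=1\text{ and }D\succeq\Psi^{-1}\text{ is diagonal.}
\end{equation}

The eigenvalue $\xi:=\xi_A(b)$ is simple, so $\xi_A$ is smooth near $b$. If $x$ is a worst-case state, the derivative in the direction $v$ is $2v^\top W_{A^\top}(x)b$. Suppose that $b$ is a critical point on the sphere, as every optimal actuator is. Then $W_{A^\top}(x)b$ is a multiple of $b$, and the factor is $\xi$ by~\eqref{eq:trace}. With $h:=\Psi\,(\bar b_ix_i)_i$, the two eigenvalue equations become
\[
b_ih_i=\xi x_i,\qquad x_i\bar h_i=\xi b_i .
\]
They imply $|h_i|=\xi$. So $s_i:=x_i/b_i$ has modulus one, and $s$ spans $\ker(D_b-\Psi^{-1})$.

Equality therefore holds in~\eqref{eq:weak} for $(s,D_b)$. Hence $s$ maximizes the left side and $D_b$ minimizes the right side. In particular $\tr D_b\le\tr D_{b'}$ for every controllable unit vector $b'$, so $b$ is optimal. This proves items~1 and~4.

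Any other maximizer also gives equality in~\eqref{eq:weak} with $D_b$, so it lies in the same one-dimensional kernel. The unitary matrix $\sigma_*$ built from $s$ commutes with $A$ and sends $b$ to $x$. It thus sends the real basis $b,Ab,\dots,A^{n-1}b$ to real vectors, and is real. This proves item~2.

Finally, $D_bs=\Psi^{-1}s$ gives $|b_i|^2=|(\Psi^{-1}s)_i|/\phi$. Conversely, a real vector $b'$ with these moduli has a Gramian unitarily similar to $W_A(b)$. So $b'$ is optimal and $D_{b'}=D_b$. Its lowest eigenspace is then spanned by $\diag(b_i')s$, which is the coordinate vector of $\sigma_*b'$.
\end{proof}

For $T=\infty$ the reciprocity has a constructive form, by the Riccati method of \citet{Willems}. Let $B$ be any unit actuator of rank $m<n$ with $(A,B)$ controllable. Choose orthonormal coordinates with $\ran B=\R^m\times\{0\}$, and partition $A$ and $H:=A+A^\top\succ0$ accordingly. The pair $(A_{22},A_{21})$ is controllable by the Hautus test. Hence the regulator equation
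\[
A_{22}^\top Y+YA_{22}+H_{22}=(H_{21}+YA_{21})H_{11}^{-1}(H_{12}+A_{21}^\top Y)
\]
has a solution $Y\succ0$. Put $V:=\diag(I,I+Y)$. The equation says that the Schur complement of $H_{11}$ in $A^\top V+VA$ vanishes. So $A^\top V+VA=CC^\top$ for some $C\in\R^{n\times m}$, that is, $V=W_{A^\top}(C)$. Since $VB=B$, identity~\eqref{eq:trace} gives $\xi_A(B)\|C\|^2\le1$. Therefore
\[
\xi_{A^\top}(C/\|C\|)=\|C\|^{-2}\ge\xi_A(B).
\]
One Riccati equation thus turns $B$ into a sensor that is at least as good.

\subsection{Systems that are not definite}\label{ssec:examples}

Both examples are completely unstable, with $m=1$ and $T=\infty$.

\emph{The reciprocity can fail by any factor.} For $0<\delta<1$ and $L\ge1$, let
\[
A_L:=\begin{bmatrix}1&0&0\\0&1+\delta&0\\L&L&3\end{bmatrix}=DA_1D^{-1},\qquad D:=\diag(1,1,L).
\]
The upper left $2\times2$ block of $W_{A_L}(b)$ is the Gramian of $\diag(1,1+\delta)$ with an actuator of norm at most one. Its smallest eigenvalue tends to zero with $\delta$, uniformly in $b$. Hence $\phi_1(A_L,\infty)\to\infty$ as $\delta\to0$, uniformly in $L$.

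On the other hand, $V:=W_{A_1^\top}(e_3)$ is positive definite by the Hautus test. From $A_1^\top V+VA_1=e_3e_3^\top$ we get $e_3^\top V^{-1}e_3=2\tr A_1=10+2\delta$. As $L\to\infty$,
\[
W_{A_L^\top}(e_3)^{-1}=L^{-2}DV^{-1}D\longrightarrow(10+2\delta)\,e_3e_3^\top .
\]
So, for each $\delta$, one has $\phi_1(A_L^\top,\infty)<12$ when $L$ is large.

\emph{The sign pattern can fail when $A+A^\top$ is only semi-definite.} Let $A=\left[\begin{smallmatrix}1&0\\4&4\end{smallmatrix}\right]$ and $b=(1,2)^\top/\sqrt5$. Then $A+A^\top=10\,bb^\top$, so $W_A(b)=I/10$. Every controllable unit actuator $b'$ has $b'^\top W_A(b')^{-1}b'=2\tr A=10$, so $b$ is optimal. All unit vectors are worst-case states of $b$, and every sign pattern occurs.

\section{Reciprocity of the minimax problem for contraction semigroups}

Now let $\HH$ be any real Hilbert space, and let $0<T<\infty$.

\begin{Theorem}\label{thm:semi}
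If $A$ generates a contraction semigroup, then $\phi_m(A,T)=\phi_m(A^\top,T)$ in $[0,\infty]$ for every $m$. More generally, if $\|e^{At}\|_{\rm op}\le e^{\omega t}$ for all $t\ge0$, with $\omega\ge0$, then
\[
e^{-2\omega T}\phi_m(A,T)\le\phi_m(A^\top,T)\le e^{2\omega T}\phi_m(A,T).
\]
In particular, under this growth bound, some choice of $m$ actuators makes~\eqref{eq:sys} null controllable in time $T$ if and only if some choice of $m$ sensors satisfies~\eqref{eq:obs} with $\kappa<\infty$.
\end{Theorem}

Every matrix satisfies the growth bound, with $\omega$ the positive part of $\lambda_{\max}(A+A^\top)/2$. The resulting factor does not otherwise depend on the dimension.

We call $B$ \emph{feasible} for $A$ if every $x_0$ can be steered to the origin at time $T$ with $\|u\|_{L^2}\le\|x_0\|$. By scaling, $\phi_m(A,T)$ is the infimum of $\|B\|^2$ over feasible $B$. By the factorization lemma of \citet{Douglas}, feasibility is equivalent to
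\begin{equation}\label{eq:feas}
e^{AT}e^{A^\top T}\preceq\int_0^Te^{At}BB^\top e^{A^\top t}dt .
\end{equation}
For $a\ge0$, this inequality shows that
\begin{equation}\label{eq:shift}
\begin{aligned}
B\text{ feasible for }A&\ \Longrightarrow\ B\text{ feasible for }A-aI\\
&\ \Longrightarrow\ e^{aT}B\text{ feasible for }A .
\end{aligned}
\end{equation}

We will reduce the theorem to Proposition~\ref{pro:weighted}. There are two obstacles: discretization need not preserve null controllability, and $A$ may have no eigenvectors. Subsection~\ref{ssec:feedback} shows that a generic small feedback produces a delay equation for $e^{At}B$. Subsection~\ref{ssec:reduction} uses that equation to find enough finite-dimensional invariant subspaces.

\subsection{A generic feedback and its delay equation}\label{ssec:feedback}

\begin{Definition}[Regular pair]
The pair $(A,B)$ is {\bf regular} if there is a finite real measure $\nu$, compactly supported in $[0,\infty)$, such that $0\in\supp\nu$ and $\int e^{At}B\,d\nu(t)=0$.
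\end{Definition}

\begin{pro}\label{pro:feedback}
Let $B$ be feasible for $A$. Then $(A+BF,B)$ is regular for a dense set of bounded maps $F:\HH\to\R^m$.
\end{pro}

The idea is to maximize the exponential type of a characteristic determinant. It is borrowed from the theory of small solutions of delay equations \citep{Henry,Lunel}.

\begin{proof}
Steer each column of $B$ to the origin at time $T$. Collect the trajectories in $X(t):\R^m\to\HH$ and the controls in $U(t)\in\R^{m\times m}$, both extended by zero for $t>T$. For large real $z$, their Laplace transforms satisfy $(zI-A)\hat X=B(I+\hat U)$. Put
\[
\Delta_F:=I+\hat U-F\hat X .
\]
This matrix tends to $I$ as $z\to+\infty$. Hence, for large $z$,
\begin{equation}\label{eq:res}
\hat X\Delta_F^{-1}=(zI-A-BF)^{-1}B .
\end{equation}

Expanding the determinant gives $\det\Delta_F=1+\hat k_F$, where $k_F\in L^1(0,mT)$ is a signed sum of convolutions of at most $m$ entries of $U-FX$. The map $F\mapsto k_F$ is a continuous polynomial. Define
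\[
\mu_F:=\delta_0+k_F(t)\,dt,\qquad\tau(F):=\max\supp\mu_F,\qquad\tau:=\sup_F\tau(F)\le mT .
\]
For $0\le t_0<\tau$, the set $\{F\mid\tau(F)\le t_0\}$ is the zero set of $F\mapsto k_F|_{(t_0,mT)}$. This is a continuous polynomial that is not identically zero, so the set is closed and has empty interior. By Baire's theorem, $\tau(F)=\tau$ for a dense set of $F$.

Fix such an $F$, and vectors $w\in\R^m$ and $y\in\HH$. Put $F':=F+wy^\top$ and $g(t):=y^\top e^{(A+BF)t}Bw$. By~\eqref{eq:res} and the determinant formula for a rank-one update,
\[
\det\Delta_{F'}=\det\Delta_F\cdot(1-y^\top\hat X\Delta_F^{-1}w)=\det\Delta_F\cdot(1-\hat g).
\]
So $\mu_F*g=k_F-k_{F'}$, which vanishes almost everywhere on $(\tau,\infty)$. For $t\ge\tau$, the convolution equals $\int_{[0,\tau]}g(t-r)\,d\mu_F(r)$, a continuous function of $t$. It therefore vanishes at $t=\tau$. As $w$ and $y$ are arbitrary,
\[
\int_{[0,\tau]}e^{(A+BF)(\tau-r)}B\,d\mu_F(r)=0 .
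\]
Take for $\nu$ the image of $\mu_F$ under $r\mapsto\tau-r$. Its support contains $0$ because $\tau(F)=\tau$.
\end{proof}

\subsection{Reduction to finite dimension}\label{ssec:reduction}

\begin{pro}\label{pro:reduction}
Let $\|e^{At}\|_{\rm op}\le e^{-\delta t}$ for some $\delta>0$. If $B$ is feasible for $A$ and $(A,B)$ is regular, then some $C:\R^m\to\HH$ with $\|C\|\le\|B\|$ is feasible for $A^\top$.
\end{pro}

We recall the functional calculus of \citet[Chapter~III, \S\S2, 3 and 8]{SNF}. Under the decay assumption, there is a contractive unital algebra homomorphism $f\mapsto f(A)$ from the bounded analytic functions on the open left half plane to the operators on the complexification of $\HH$. It has the following properties:
\begin{enumerate}
\item[(a)] It sends $\int e^{zt}d\nu(t)$ to $\int e^{At}d\nu(t)$ for each finite measure $\nu$ on $[0,\infty)$.
\item[(b)] If $f_k\to f$ boundedly and pointwise, then $f_k(A)\to f(A)$ weakly.
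\item[(c)] If $f$ is an outer function, then $f(A)$ is injective.
\item[(d)] If $f(\bar z)=\overline{f(z)}$, then $f(A)$ is a real operator.
\end{enumerate}
We also need a lemma for passing to the limit.

\begin{lem}\label{lem:limit}
Let $A_k$ and $A$ generate contraction semigroups, with $e^{A_kt}\to e^{At}$ strongly for each $t$. Let $J_k\to e^{AT}$ strongly. Suppose that $C_k:\R^m\to\HH$ satisfy $\limsup\|C_k\|\le c<\infty$ and
\[
\|J_kx\|^2\le\int_0^T\|C_k^\top e^{A_kt}x\|^2dt\qquad\text{for all }x\in\HH .
\]
Then some $C$ with $\|C\|\le c$ is feasible for $A^\top$.
\end{lem}

\begin{proof}
Along a subsequence, the columns of $C_k$ converge weakly to those of some $C$ with $\|C\|\le c$. Then $C_k^\top e^{A_kt}x\to C^\top e^{At}x$ in $\R^m$ for each $t$, with a uniform bound. Dominated convergence gives $\|e^{AT}x\|^2\le\int_0^T\|C^\top e^{At}x\|^2dt$. This is~\eqref{eq:feas} for $(A^\top,C)$.
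\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:reduction}]
\emph{Step 1: a Blaschke product annihilates $B$.} Let $\nu$ be given by regularity, and put $h(z):=\int e^{zt}d\nu(t)$. This is a nonzero entire function, bounded on the left half plane, and $h(A)B=0$ by~(a). Since $h$ is analytic across the imaginary axis, its canonical factorization has no singular measure on that axis. Thus
\[
h(z)=e^{cz}\beta(z)h_o(z),
\]
with $c\ge0$, $\beta$ a Blaschke product, and $h_o$ bounded and outer. If $c>0$, the Paley--Wiener theorem applied to $e^{-cz}h(z)/(1-z)$ shows that $\nu$ vanishes on $[0,c)$. This contradicts $0\in\supp\nu$. So $c=0$, and (c) gives $\beta(A)B=0$.

\emph{Step 2: finite-dimensional invariant subspaces.} The zeros of $\beta$ are symmetric under conjugation and have no finite accumulation point. For $k\ge1$, write $\beta=\beta_k\theta_k$. Here the finite Blaschke product $\beta_k$ carries the zeros of modulus at most $k$, with their full multiplicities, and $\theta_k(-1)>0$. By~(d), $\theta_k(A)$ is a real contraction.

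The number $\theta_k(-1)$ is the tail of a convergent product, so it tends to $1$. By the Schwarz--Pick lemma, $\theta_k\to1$ pointwise. Then $\theta_k(A)\to I$ weakly by~(b), and hence strongly, since these operators are contractions.

Put $B_k:=\theta_k(A)B$, so that $\|B_k\|\le\|B\|$ and $\beta_k(A)B_k=0$. Up to a constant, $\beta_k=q_1/q_2$, where $q_1$ and $q_2$ are real polynomials of equal degree and the roots of $q_2$ lie in the open right half plane. The columns of $q_2(A)^{-1}B_k$ are annihilated by $q_1(A)$. They therefore generate a finite-dimensional $A$-invariant subspace $\mathcal R$ of the domain of $A$. This subspace contains the columns of $B_k$, and is invariant under $e^{At}$ and $\theta_k(A)$. The eigenvalues of $A|_{\mathcal R}$ are zeros of $\beta_k$, where $\theta_k$ does not vanish. So $\theta_k(A)$ is invertible on $\mathcal R$.

\emph{Step 3: the weighted problem on $\mathcal R$.} Let $J_k:=\theta_k(A)e^{AT}$. Multiplying~\eqref{eq:feas} by $\theta_k(A)$ and its adjoint gives
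\begin{equation}\label{eq:Jk}
J_kJ_k^\top\preceq\int_0^Te^{At}B_kB_k^\top e^{A^\top t}dt .
\end{equation}
Thus $J_k^\top$ vanishes on $\mathcal R^\perp$, and $\ran J_k\subset\mathcal R$. Since $J_k$ is invertible on $\mathcal R$, it maps $\HH$ onto $\mathcal R$. If $\mathcal R=\{0\}$, put $C_k:=0$. Otherwise, regard $J_k$ as a map into the Euclidean space $\mathcal R$, and define on that space
\[
G:=-A|_{\mathcal R},\qquad P:=J_kJ_k^\top\succ0 .
\]
We have $e^{-Gt}J_k=J_ke^{At}$. The decay assumption then gives $\|e^{-Gt}\|_{\rm op}\le e^{-\delta t}$ and $e^{-Gt}Pe^{-G^\top t}\preceq e^{-2\delta t}P$. Differentiating at $t=0$, we obtain
\[
G+G^\top\succeq2\delta I,\qquad GP+PG^\top\succeq2\delta P .
\]
So $(G,T)$ is definite with sign $1$, and $P$ is a weight for $G$. Inequality~\eqref{eq:Jk} says that $W_G(B_k)\succeq P$.

Proposition~\ref{pro:weighted}, with $Q=I$, now provides $C_0:\R^m\to\mathcal R$ such that
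\[
W_{G^\top}(C_0)\succeq I,\qquad\tr C_0^\top PC_0\le\|B_k\|^2 .
\]
Put $C_k:=J_k^\top C_0$. Then $\|C_k\|^2=\tr C_0^\top PC_0\le\|B\|^2$. For every $x\in\HH$,
\[
\int_0^T\|C_k^\top e^{At}x\|^2dt=\int_0^T\|C_0^\top e^{-Gt}J_kx\|^2dt\ge\|J_kx\|^2 .
\]
Since $J_k\to e^{AT}$ strongly, Lemma~\ref{lem:limit} with $A_k=A$ gives the required $C$.
\end{proof}

\subsection{Analysis and proof of Theorem~\ref{thm:semi}}

\begin{proof}
Let $A$ generate a contraction semigroup, and let $B$ be feasible for $A$. By Proposition~\ref{pro:feedback}, there are $F_k\to0$ such that $(A+BF_k,B)$ is regular, with measure $\nu_k$.

Let $u$ steer $x_0$ to the origin, with $\|u\|_{L^2}\le\|x_0\|$. Its trajectory satisfies $\|x(t)\|\le(1+\sqrt T\|B\|)\|x_0\|$. The control $u-F_kx$ produces the same trajectory in the system $(A+BF_k,B)$. Hence $\kappa_kB$ is feasible for $A+BF_k$, where
\[
\kappa_k:=1+\sqrt T\,\|F_k\|\,(1+\sqrt T\|B\|)\longrightarrow1 .
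\]

Put $a_k:=\|B\|\|F_k\|+1/k$ and $A_k:=A+BF_k-a_kI$. By the bounded perturbation theorem, $\|e^{A_kt}\|_{\rm op}\le e^{-t/k}$, and $e^{A_kt}\to e^{At}$ in norm for each $t$. By~\eqref{eq:shift}, $\kappa_kB$ is feasible for $A_k$. The pair $(A_k,\kappa_kB)$ is regular, with measure $e^{a_kt}d\nu_k(t)$.

Proposition~\ref{pro:reduction} therefore gives $C_k$, feasible for $A_k^\top$, with $\|C_k\|\le\kappa_k\|B\|$. Lemma~\ref{lem:limit}, with $J_k:=e^{A_kT}$, gives $C$, feasible for $A^\top$, with $\|C\|\le\|B\|$. So $\phi_m(A^\top,T)\le\phi_m(A,T)$. The adjoint $A^\top$ also generates a contraction semigroup, so equality holds.

Under the general growth bound, $A-\omega I$ generates a contraction semigroup. By~\eqref{eq:shift} and the case just proved,
\begin{align*}
\phi_m(A^\top,T)&\le e^{2\omega T}\phi_m(A^\top-\omega I,T)\\
&=e^{2\omega T}\phi_m(A-\omega I,T)\le e^{2\omega T}\phi_m(A,T).
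\end{align*}
Exchanging $A$ and $A^\top$ gives the other inequality. The last assertion follows because, by Douglas's lemma, a null controllable pair has finite worst-case cost.
\end{proof}

\section{Summary}

We have shown that optimal actuator design and optimal sensor design have the same worst-case value for definite matrix systems, and for all contraction semigroups on finite horizons. For definite systems with at most $n$ inputs and finite optimal energy, the solutions correspond as well: the worst-case states of each optimal design span an optimal design for the other problem. The reason is that a worst-case subspace is recognized by the zeros of a transfer function, and transposition does not move these zeros. The same fact gives the sign pattern and the single-input solution for normal definite systems.

We have not computed $\phi_m$ for non-normal matrices or for $1<m<n$. We also leave open whether Theorem~\ref{thm:semi} has a counterpart for unbounded actuators and sensors, such as those of boundary control.

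\section*{Appendix}

This appendix gives the proof of Lemma~\ref{lem:mult}. Let $r:=\rank B$, and choose $B_0\in\R^{n\times r}$ with $B_0B_0^\top=BB^\top$. For symmetric $D$, put $\mathcal W(D):=\int_0^Te^{-At}De^{-A^\top t}dt$. Let the columns of $K$ be a basis of $\ker(W_A(B)-P)$. This kernel is nonzero, since otherwise $B$ could be scaled down.

Consider the convex cone
\[
\mathcal D:=\{B_0\Gamma^\top+\Gamma B_0^\top+\theta vv^\top\mid\Gamma\in\R^{n\times r},\ \theta\ge0\}.
\]
For $D\in\mathcal D$ and $t>0$, the matrix
\[
Z_t:=(B_0+t\Gamma)(B_0+t\Gamma)^\top+t\theta vv^\top=BB^\top+tD+O(t^2)
\]
is positive semi-definite of rank at most $m$. If $K^\top\mathcal W(D)K\succ0$, then taking a Schur complement shows that $\mathcal W(Z_t)\succ P$ for small $t>0$. The minimality of $B$ then forces $\tr QD\ge0$.

Consequently, the convex cone
\[
\{(-\tr QD,\ K^\top\mathcal W(D)K)\mid D\in\mathcal D\}
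\]
is disjoint from the open convex cone of pairs $(a,N)$ with $a>0$ and $N\succ0$. Separating the two cones, we find $\gamma\ge0$ and $M\succeq0$, not both zero, such that
\[
\tr\big(MK^\top\mathcal W(D)K\big)\le\gamma\tr QD\qquad\text{for all }D\in\mathcal D .
\]
If $\gamma=0$, the choice $D=BB^\top$ gives $\tr(MK^\top PK)\le0$, and hence $M=0$. So $\gamma>0$, and we normalize it to $1$.

Put $C:=KM^{1/2}$. Then $W_A(B)C=PC$, and the last inequality reads
\[
\tr\big((W_{A^\top}(C)-Q)D\big)\le0\qquad\text{for all }D\in\mathcal D .
\]
Taking $\theta=0$ and $\Gamma$ arbitrary gives $(W_{A^\top}(C)-Q)B_0=0$. Since $\ran B_0=\ran B$, this is the second equation of~\eqref{eq:coupled}. Taking $\Gamma=0$ and $\theta=1$ gives $v^\top(W_{A^\top}(C)-Q)v\le0$. \qed

\end{document}
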